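# ON MART-TYPE METHODS FOR ENTROPY MAXIMIZATION: AN ARITHMETIC CONVERGENCE CRITERION AND THE EFFECT OF RANDOM CONTROL

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

For $x\in\mathbf R^n_+$ put

$$\operatorname{ent}x=-\sum_{j=1}^n x_j\log x_j, \tag{1}$$

with $0\log0=0$. We consider the maximization of (1) over the set $Q$ of those $x\in\mathbf R^n_+$ which satisfy $m$ constraints, each having one of the forms

$$\langle a^i,x\rangle\le b_i,\qquad \langle a^i,x\rangle\ge b_i,\qquad \langle a^i,x\rangle=b_i. \tag{2}$$

Throughout, $a^i\in[0,1]^n\setminus\{0\}$, $b_i>0$ and $Q\ne\emptyset$. The maximizer exists and is unique, and we call it $x^*$.

A row-action method for this problem selects a constraint and multiplies each $x_j$ by $\exp(ca^i_j)$. In Bregman's method [1], [3], the number $c$ solves a nonlinear equation. In the multiplicative algebraic reconstruction technique, MART [5], [9], it is $\log u$, where $u=b_i/\langle a^i,x\rangle$. Censor, De Pierro, Elfving, Herman and Iusem [2] recognized $\log u$ as a secant approximation to Bregman's step. They proved convergence, for inequalities, of the steps $\lambda\log u$ with $0<\varepsilon\le\lambda\le1$, and noted that $\log(1-\lambda+\lambda u)$ serves as well. We ask how far their theorem extends: *for which continuous functions $g$ does the step $c=g(u)$ solve every problem of the above form?*

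Sufficient conditions are known. Tseng [11] and Kiwiel [6] treat inexact dual coordinate ascent for general costs, under conditions which force a sufficient increase of the dual function. For matrix scaling, Thibault, Chizat, Dossal and Papadakis [10] allow any continuous overrelaxation which strictly decreases the Kullback–Leibler distance from the solution. They locate the step length at which the decrease stops, and remark that a fixed overrelaxation can fail. Lehmann, von Renesse, Sambale and Uschmajew [8] obtain a data-dependent range of fixed parameters above 1. These results do not give a necessary and sufficient condition, and they do not cover nonzero steps which leave the dual function unchanged.

We give such a condition for a class of functions which includes all piecewise analytic $g$. Let $\rho$ be the inverse of $c\mapsto(e^c-1)/c$. The method converges on every feasible system, under every almost cyclic control, if and only if

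* $0<g(u)/\rho(u)\le1$ for all $u\ne1$, and
* no nonempty finite sum of nonzero values at which $g$ meets $\rho$, repetitions allowed, is zero.

The first condition is the expected analog of the bound 2 on relaxation parameters in linear methods. The second is arithmetic, and our proof of its sufficiency uses the finiteness theorem for unit equations. For example, an explicit step clipped to the interval $[-\beta,\alpha]$ converges on all systems exactly when $\alpha/\beta$ is irrational.

Section 2 describes the iteration. Section 3 constructs the counterexamples, and Section 4 proves the criterion. Section 5 concerns random control. There we show that, for functions satisfying the first condition, independent sampling of the rows leaves only zero sums of two terms as an obstruction. We also show that randomization does not extend the relaxation range of MART: for every $\omega>1$, the step $\omega\log u$ fails with probability as close to one as desired on a suitable consistent system of four equations in three unknowns. Section 6 lists what remains open.

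## 2. Step rules and the entropic reflection

Let $A$ be the matrix with rows $a^i$. According to the three cases of (2), let $Y_i$ be $(-\infty,0]$, $[0,\infty)$ or $\mathbf R$, and let $P_i$ be the nearest-point map onto $Y_i$. A *rule* is a continuous function $g:(0,\infty)\to\mathbf R$.

*Iteration scheme.* Choose $y^0\in Y_1\times\dots\times Y_m$ and put $x^0_j=\exp((A^Ty^0)_j-1)$. At step $k$, with $i=i(k)$, let

$$u_k=\frac{b_i}{\langle a^i,x^k\rangle},\qquad d_k=P_i\big(y_i^k+\lambda_kg(u_k)\big)-y^k_i, \tag{3}$$

$$x_j^{k+1}=x_j^k\exp(d_ka^i_j),\qquad y^{k+1}=y^k+d_k\mathbf e_i. \tag{4}$$

Here $\mathbf e_i$ is the $i$th unit vector, and $\varepsilon\le\lambda_k\le1$ for some $\varepsilon>0$. The step $d_k$ lies between $0$ and the *proposed step* $\lambda_kg(u_k)$. If the two differ, we say that the step is *truncated*. For $g=\log$ and inequality constraints this is the algorithm of [2], whose dual variables are the $|y_i|$.

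The control $\{i(k)\}$ is *almost cyclic* if, for some $\ell$, every row occurs in any $\ell$ consecutive steps. A rule is *convergent* if $x^k\to x^*$ for every feasible system, every $y^0$ and $\{\lambda_k\}$ as above, and every almost cyclic control.

Define

$$E(c):=\int_0^1e^{ct}\,dt=\frac{e^c-1}{c},\qquad \rho:=E^{-1}. \tag{5}$$

The function $E$ increases from $0$ to $\infty$, and $E(0)=1$. For $c\ne0$ it lies strictly between $1$ and $e^c$. Hence $0<\log u/\rho(u)<1$ for $u\ne1$. We call $g$ *admissible* if

$$0<g(u)/\rho(u)\le1\qquad\text{for all }u\ne1. \tag{6}$$

This implies $g(1)=0$. The *contact set* of $g$ is

$$C:=\{c\ne0\mid g(E(c))=c\}. \tag{7}$$

We say that $C$ *has a zero sum* if $c_1+\dots+c_L=0$ for some $L\ge2$ and some $c_1,\dots,c_L\in C$, not necessarily distinct.

The rule is *regular* if $C$ either contains an interval of positive length or has finitely many points in each bounded interval. Piecewise analytic rules are regular. By this we mean rules for which each compact subinterval of $(0,\infty)$ splits into finitely many closed intervals, on each of which $g$ agrees with a function analytic in a neighbourhood of it.

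As usual in the analysis of Bregman's method, we use the dual values and the distance

$$\Phi_k:=\langle b,y^k\rangle-\sum_jx_j^k,\qquad D(\hat x,x):=\sum_j\Big(\hat x_j\log\frac{\hat x_j}{x_j}-\hat x_j+x_j\Big).$$

Since $\log x^k_j=(A^Ty^k)_j-1$, every $\hat x\in Q$ satisfies

$$-\operatorname{ent}\hat x-\Phi_k=D(\hat x,x^k)+\sum_iy_i^k\big(\langle a^i,\hat x\rangle-b_i\big), \tag{8}$$

and every term on the right is nonnegative. Omitting the indices $k$ and $i(k)$ on the right, we also have

$$\begin{aligned}\Phi_{k+1}-\Phi_k&=bd-\sum_jx_j(e^{da_j}-1)\\&=\langle a,x\rangle\,d\,\big(u-E(d)\big)+\sum_jx_j\big(1-a_j+a_je^d-e^{a_jd}\big).\end{aligned} \tag{9}$$

The terms of the last sum are nonnegative by convexity, and they vanish for a zero-one row. For such a row, $\rho(u)$ is the step which crosses the hyperplane and returns to the same dual value. It is thus the entropic analog of a reflection.

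Let $J$ be the set of $j$ such that $x_j>0$ for some $x\in Q$. Let $N$ be the set of rows which vanish on $J$. For $i\in N$ we have $\langle a^i,x\rangle=0$ on $Q$, so that $Y_i=(-\infty,0]$.

LEMMA 1. *Let $g$ be admissible and the control arbitrary. Then $\{\Phi_k\}$ is nondecreasing and has a finite limit. The sequences $\{x^k\}$, $\{d_k\}$ and $\{y_i^k\}$, $i\in N$, are bounded, and $\inf_kx^k_j>0$ for $j\in J$.*

*Proof.* As $d_k$ lies between $0$ and $\rho(u_k)$, we have $d_k(u_k-E(d_k))\ge0$. So $\Phi_k$ is nondecreasing by (9), and bounded above by (8). By convexity some $\hat x\in Q$ has support $J$. For this $\hat x$ each term on the right of (8) is bounded, which gives the assertions on $x^k$ and $y_i^k$. On steps with $i(k)\notin N$, the ratio $u_k$ stays in a compact subset of $(0,\infty)$, so $d_k$ is bounded. On the other steps $d_k$ is a difference of bounded multipliers. ∎

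## 3. Two constructions of cycles

We say that $g$ *fails cyclically* if there are a feasible system of equalities and a feasible system of inequalities on each of which $x^k\not\to x^*$, when $y^0=0$, $\lambda_k=1$ and the rows are used in cyclic order. All unknowns then start at $1/e$.

It is enough to find a feasible system of equalities on which $\{x^k\}$ has no limit and no row takes steps of both signs. Indeed, replace "$=$" by "$\ge$" in the rows with nonnegative steps and by "$\le$" in the others. No step is truncated, so the iterates are unchanged.

The first construction undoes one long step by many short ones. The idea that many short projection steps lose almost nothing is familiar from products of orthogonal projections; see [7].

LEMMA 2. *A rule which is not admissible fails cyclically.*

*Proof.* Suppose first that $(u-1)g(u)\le0$ for some $u\ne1$. Take one unknown and the constraint $x\ge u/e$ if $u>1$, or $x\le u/e$ if $u<1$. The iterates stay at the infeasible point $1/e$. For equalities there are two cases. If $g(u')=0$ for some $u'\ne1$, the iteration for $x=u'/e$ never moves. Otherwise $g$ has the wrong sign on the whole side of $1$ which contains $u$, and the iteration for $x=u/e$ moves monotonically away from the solution.

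We may therefore assume that $g(u)$ has the sign of $u-1$, and that $|g(u_1)|>|\rho(u_1)|$ for some $u_1\ne1$. With $c_1=g(u_1)$ this gives $c_1(u_1-E(c_1))<0$.

For large $m$ put $c_2=\dots=c_m=-c_1/(m-1)$. By the intermediate value theorem we can choose $u_2=\dots=u_m$, tending to $1$ as $m\to\infty$, with $g(u_i)=c_i$. Define

$$\sigma_i:=\sum_{h<i}c_h,\qquad W(t):=\sum_{i=1}^mc_iu_ie^{t\sigma_i}.$$

As $m\to\infty$,

$$W(1)\to c_1u_1-\int_0^{c_1}e^\sigma d\sigma=c_1(u_1-E(c_1))<0.$$

Fix $m$ with $W(1)<0$. Since $W(0)=\sum c_i(u_i-1)>0$, there is $t_0\in(0,1)$ with $W(t_0)>0$.

For $t\in[t_0,1]$ put $\xi_i=e^{t\sigma_i-1}$, and fix $\kappa>0$ smaller than all the numbers $u_i\xi_i$ for all such $t$. Define recursively

$$\zeta_i:=\exp\Big(\theta\sum_{h<i}c_hv_h-1\Big),\qquad v_i:=\frac{t(u_i\xi_i-\kappa)}{1-\theta u_i\zeta_i}. \tag{10}$$

For some $\theta_0>0$, the $v_i$ are positive and continuous in $(t,\theta)\in[t_0,1]\times[0,\theta_0]$, with $\theta v_i\le1$. At $\theta=0$ we have $\sum c_iv_i=tW(t)/e$, which has opposite signs at $t_0$ and $1$. Hence for small $\theta>0$ there is a $t$ with $\sum c_iv_i=0$.

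For these values consider the system

$$tx_1+\theta v_ix_2=t\kappa+v_i,\qquad 1\le i\le m.$$

It has the solution $(\kappa,1/\theta)$. By (10), the ratio for row $i$ at the point $(\xi_i,\zeta_i)$ is $u_i$. The step there is $c_i$, and it leads to $(\xi_{i+1},\zeta_{i+1})$. Since $\sum c_i=\sum c_iv_i=0$, the iterates return to $(1/e,1/e)$ after each sweep. They are not constant. ∎

The second construction has no dual loss to draw on, so every nonzero step of its cycle must be an exact reflection. The difficulty is to make the resulting system consistent.

LEMMA 3. *An admissible rule whose contact set has a zero sum fails cyclically.*

*Proof.* Let $c_1+\dots+c_L=0$ with $c_l\in C$. We call $1,\dots,L$ *types*, and call a type positive or negative according to the sign of $c_l$.

*The main rows.* Let $M$ be a large integer. For each pair $\pi=(p,q)$ with $c_p>0>c_q$, form a block $B_\pi$ of $LM$ rows, containing $M$ consecutive rows of each type. The negative types other than $q$ come first, then the positive types other than $p$, then $p$, and finally $q$. The *main rows* are these blocks placed one after another. Write $c(i)=c_l$ if row $i$ has type $l$.

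Let $S$ be a set of main rows containing equally many of each type. A quantity which starts at $1$ and is multiplied by $e^{c(i)}$ at each $i\in S$ returns to $1$. Its increment at row $i$ is $c(i)\beta_i^S$, where

$$\beta_i^S:=E(c(i))\exp\Big(\sum_{h\in S,\,h<i}c(h)\Big)\quad(i\in S),\qquad\beta^S_i:=0\quad(i\notin S). \tag{11}$$

Let $\Delta^S_l$ be the sum of these increments over the rows of type $l$. Then $\Delta^S$ belongs to $H:=\{\Delta\in\mathbf R^L\mid\sum_l\Delta_l=0\}$.

For $S=B_\pi$, the quantity stays at most $\max\{1,e^{M(|c_q|-c_p)}\}$ until type $p$ begins. It then rises to $e^{M|c_q|}$ and falls to $1$. Consequently

$$e^{-M|c_q|}\Delta^{B_\pi}\to\mathbf e_p-\mathbf e_q\qquad(M\to\infty).$$

These limits span $H$. The vector $c=(c_1,\dots,c_L)$ is their combination with the positive coefficients $c_p|c_q|/\sum_{c_l>0}c_l$. Spanning $H$ and representing $c$ with positive coefficients is a property which survives small perturbations within $H$. We may thus fix $M$ so that the $\Delta^{B_\pi}$ span $H$ and

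$$c=\sum_\pi\gamma_\pi\Delta^{B_\pi},\qquad\gamma_\pi>0.$$

*The right-hand sides.* A *transversal* is a set of main rows with exactly one row of each type. Let $\mathcal T$ be the family of all transversals, and write $\sum_{S\in\mathcal T}\Delta^S=\sum_\pi\eta_\pi\Delta^{B_\pi}$. For large $\kappa$ put

$$w_\pi:=\kappa\gamma_\pi-\eta_\pi,\qquad b_i:=\frac1e\Big(\sum_{S\in\mathcal T}\beta_i^S+\sum_\pi w_\pi\beta_i^{B_\pi}\Big). \tag{12}$$

Then $\sum_{S\in\mathcal T}\Delta^S+\sum_\pi w_\pi\Delta^{B_\pi}=\kappa c$. Dividing the $l$th component by $ec_l$ gives

$$\sum_{i\text{ of type }l}b_i=\kappa/e\qquad\text{for every }l. \tag{13}$$

All $w_\pi$ and all $b_i$ tend to infinity with $\kappa$.

*The unknowns.* At $u=E(c_1)$ we have $|g(u)|=|\rho(u)|>|\log u|$. So there is a compact interval $I\not\ni1$ of positive length on which $\alpha(u):=\log u/g(u)\in(0,1]$. Fix an integer $r\ge1/|I|$. For large $\kappa$ we can write

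$$w_\pi=n_\pi+ru_\pi,\qquad n_\pi\in\mathbf Z_{\ge0},\quad u_\pi\in I,$$

and we have $b_i':=b_i-ru_\pi/e>0$ for $i\in B_\pi$.

Introduce one unknown for each $S\in\mathcal T$, whose column in the main rows is the indicator of $S$. For each $\pi$ introduce $n_\pi+r$ unknowns whose column is the indicator of $B_\pi$, and mark $r$ of them. Before the main rows place, for each $\pi$, the extra equation

$$\alpha(u_\pi)\sum_{j\text{ marked for }\pi}x_j=\alpha(u_\pi)\,ru_\pi/e. \tag{14}$$

*The iterates.* On its first use, (14) has ratio $u_\pi$ and moves each of its unknowns from $1/e$ to $u_\pi/e$. The unknowns belonging to $\pi$ then have sum $w_\pi/e$. By (11), (12) and induction, main row $i$ has ratio $E(c(i))$ and so takes the step $c(i)$. After the last main row, every unknown has the value it had before the first one. The equations (14) now hold and cause no further movement. The iterates are therefore eventually periodic and not constant, and no row takes steps of both signs.

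*Feasibility.* By (13), the sum of the $b'_i$ over the rows of one type is a number $\tau>0$ independent of the type. Give the marked unknowns the values $u_\pi/e$, and the other block unknowns the value $0$. Give the unknown of the transversal $S$ the value $\tau^{1-L}\prod_{i\in S}b_i'$. The transversals through row $i$ contribute $b'_i$ to that row, so all equations hold. ∎

## 4. Convergence under almost cyclic control

We first reduce convergence to the existence of stretches of small steps. Neither a positive feasible point nor a growth condition on $g$ is assumed.

LEMMA 4. *Let $g$ be admissible. Suppose that there are $\ell$ and $k_\nu\to\infty$ such that every row occurs among the steps $k_\nu,\dots,k_\nu+\ell-1$, and $d_{k_\nu+t}\to0$ for $0\le t<\ell$. Then $x^k\to x^*$.*

*Proof.* By Lemma 1 we may assume that $x^{k_\nu}\to\bar x$, with $\bar x_j>0$ on $J$. Put $s_i=\langle a^i,\bar x\rangle$.

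Suppose that $s_i\notin\{0,b_i\}$. When row $i$ is used in the $\nu$th stretch, with $\nu$ large, the proposed step has the sign of $b_i-s_i$ and is bounded away from zero. The actual step tends to zero, so it is truncated. Hence $Y_i$ ends at $0$ in the direction of $b_i-s_i$, which means that $\bar x$ satisfies constraint $i$. Moreover $y_i^{k_\nu}\to0$.

If $s_i=0$, then $i\in N$ and the constraint again holds. Thus $\bar x\in Q$.

For $\hat x\in Q$, identity (8) can be written as

$$G_k(\hat x):=-\operatorname{ent}\hat x-\Phi_k+\sum_{i\in N}b_iy_i^k=D(\hat x,x^k)+\sum_{i\notin N}y_i^k\big(\langle a^i,\hat x\rangle-b_i\big). \tag{15}$$

The preceding discussion shows that $G_{k_\nu}(\bar x)\to0$. Since $G_k(\hat x)\ge0$ and $G_k(\hat x)-G_k(\bar x)=\operatorname{ent}\bar x-\operatorname{ent}\hat x$, it follows that $\bar x=x^*$.

Write $G_k=G_k(x^*)$ and define

$$V_k:=G_k\exp\Big(-\sum_{i\in N}y^k_i\Big)\ge G_k\ge D(x^*,x^k).$$

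By Lemma 1, $V_{k_\nu}\to0$. We claim that $V_{k+1}\le V_k$ whenever $V_k<\min_ib_i$. If $i(k)\notin N$, this follows from $\Phi_{k+1}\ge\Phi_k$. If $i=i(k)\in N$, then

$$\langle a^i,x^k\rangle\le\sum_{j\notin J}x_j^k\le D(x^*,x^k)\le G_k<b_i.$$

Hence $d_k\ge0$, and

$$G_{k+1}-G_k=\sum_jx^k_j(e^{d_ka^i_j}-1)\le\langle a^i,x^k\rangle(e^{d_k}-1)\le G_k(e^{d_k}-1).$$

This proves the claim. Therefore $V_k\to0$, so $D(x^*,x^k)\to0$ and $x^k\to x^*$. ∎

Let $g$ be admissible and let $k_\nu\to\infty$. By Lemma 1 and a diagonal argument, there is a subsequence along which, for every $t\ge0$,

$$x^{k_\nu+t}\to\bar x^t,\qquad d_{k_\nu+t}\to\bar d_t,\qquad i(k_\nu+t)\to i_t.$$

We call the result a *limit trajectory*. It is bounded and satisfies $\bar x_j^{t+1}=\bar x^t_j\exp(\bar d_ta_j^{i_t})$. In particular, all $\bar x^t$ have the same support, which we denote by $\bar J$.

LEMMA 5. *Every limit trajectory satisfies*

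$$\sum_j\bar x_j^{t+1}-\sum_j\bar x_j^t=b_{i_t}\bar d_t. \tag{16}$$

*If $\bar d_t\ne0$, then*

$$\bar d_t\in C,\qquad\langle a^{i_t},\bar x^t\rangle=b_{i_t}/E(\bar d_t),\qquad a_j^{i_t}\in\{0,1\}\ \text{ for }j\in\bar J. \tag{17}$$

*Proof.* The left side of (9) tends to zero, which gives (16). If $\bar d_t\ne0$, then $\bar x^{t+1}\ne\bar x^t$ by (16). Hence $\langle a^{i_t},\bar x^t\rangle>0$, and the ratios have a limit $\bar u\in(0,\infty)$.

All the nonnegative terms in the second line of (9) vanish in the limit. The first gives $\bar d_t=\rho(\bar u)$. Since $|\bar d_t|\le|g(\bar u)|\le|\rho(\bar u)|$, we get $\bar d_t\in C$. The other terms give the last assertion, by strict convexity of the exponential. ∎

We need the following theorem on unit equations. It goes back to Evertse and to van der Poorten and Schlickewei, and is contained in Theorem 1.1 of [4].

THEOREM 1. *Let $\Gamma$ be a finitely generated multiplicative group of nonzero complex numbers, and let $\alpha_1,\dots,\alpha_s$ be nonzero complex numbers. The equation $\alpha_1\gamma_1+\dots+\alpha_s\gamma_s=1$ has only finitely many solutions in $\Gamma^s$ for which no nonempty subsum of the left side vanishes.*

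Our main result is the following.

THEOREM 2. *A regular rule is convergent if and only if it is admissible and its contact set has no zero sum. Any rule, regular or not, which violates one of these two conditions fails cyclically.*

*Proof.* Lemmas 2 and 3 give the second assertion, and hence necessity.

Let $g$ be regular and admissible, and let $C$ have no zero sum. Consider a run with almost cyclic control, and one of its limit trajectories. It suffices to prove that $\bar d_t\to0$. Indeed, the run then contains arbitrarily late stretches of $\ell$ arbitrarily small steps, and Lemma 4 applies.

Suppose first that $C$ does not contain numbers of both signs. By Lemma 5, the bounded sequence $\sum_j\bar x^t_j$ is monotone. So $\bar d_t\to0$ by (16).

Suppose now that $C$ contains numbers of both signs. Then it contains no interval. Otherwise that interval would contain a negative rational multiple of another element of $C$, and there would be a zero sum. By regularity, the bounded sequence $\{\bar d_t\}$ takes finitely many values. Let $\Gamma$ be the group generated by the numbers $e^{\bar d_t}$. By (17),

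$$\gamma_j^t:=\bar x_j^t/\bar x^0_j\in\Gamma\qquad(j\in\bar J,\ t\ge0).$$

Assume that $\bar d_t\ne0$ infinitely often. Then there are a row $i$, a number $c\in C$ and an infinite set $K$ such that $i_t=i$ and $\bar d_t=c$ for $t\in K$. By (17), the set $S=\{j\in\bar J\mid a^i_j=1\}$ is nonempty, and

$$\sum_{j\in S}\frac{E(c)\,\bar x_j^0}{b_i}\,\gamma_j^t=1\qquad(t\in K).$$

All terms are positive, so no subsum vanishes. By Theorem 1 there are $t<t'$ in $K$ with $\gamma^t_j=\gamma_j^{t'}$ for all $j\in S$. For any one such $j$,

$$\sum_{t\le\tau<t'}a_j^{i_\tau}\bar d_\tau=0.$$

The first term is $c$, and by (17) every nonzero term lies in $C$. This is a zero sum, contrary to hypothesis. Hence $\bar d_t=0$ for all large $t$. ∎

The contact set of $g=\log$ is empty, so Theorem 2 contains the convergence theorem of [2].

COROLLARY. *Let $\omega,\alpha,\beta>0$.*

(i) *The rule $\omega\log u$ is convergent if and only if $\omega\le1$.*

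(ii) *The rule equal to $\omega\log u$ for $u\le1$ and to $\log(1-\omega+\omega u)$ for $u\ge1$ is convergent if and only if $\omega\le2$.*

(iii) *The following rule is convergent if and only if $\alpha/\beta$ is irrational:*

$$g(u)=\begin{cases}\alpha\min\Big\{1,\dfrac{u-1}{E(\alpha)-1}\Big\},&u\ge1,\\[3mm]-\beta\min\Big\{1,\dfrac{u^{-1}-1}{E(-\beta)^{-1}-1}\Big\},&u\le1.\end{cases} \tag{18}$$

*Proof.* All three rules are piecewise analytic.

(i) For $\omega\le1$ the rule is admissible and $C=\emptyset$. For $\omega>1$ we have $E(\omega\log u)>u$ when $u$ is large, so (6) fails.

(ii) The inequalities between the geometric, logarithmic and arithmetic means give $e^{c/2}<E(c)<(1+e^c)/2$ for $c\ne0$. Thus $\rho(u)<2\log u$ for $u<1$, and $\rho(u)>\log(2u-1)$ for $u>1$. For $\omega\le2$ the rule is therefore admissible and $C=\emptyset$. For $\omega>2$ we have $g'(1)>2=\rho'(1)$, so (6) fails.

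(iii) Both $E(c)$ and $1/E(c)=\frac c2\coth\frac c2-\frac c2$ are strictly convex. Comparison with their chords gives $0<g(E(c))/c<1$ on $(0,\alpha)$ and on $(-\beta,0)$. The same inequality is evident outside $[-\beta,\alpha]$. So $g$ is admissible and $C=\{\alpha,-\beta\}$. ∎

Part (ii) uses the two forms of relaxation in [2], one on each side of the hyperplane. Combined in this way, they remain valid up to and including $\omega=2$.

## 5. Random control

The cycles of Section 3 depend on the order of the rows. For admissible rules, independent sampling destroys all of them except the shortest.

THEOREM 3. *Let $g$ be admissible, not necessarily regular, and let the rows be drawn independently with fixed positive probabilities. Then $x^k\to x^*$ almost surely, for every feasible system and all $y^0$ and $\{\lambda_k\}$ as in Section 2, if and only if $C$ contains no pair $c,-c$.*

*Proof.* Note that $E(c)e^{-c}=E(-c)$. If $c,-c\in C$, take the single equation $x=E(c)/e$, with $y^0=0$ and $\lambda_k=1$. The steps are $c,-c,c,\dots$, and the iterates do not converge.

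Suppose that there is no such pair. Almost surely the word $1,1,2,2,\dots,m,m$ occurs infinitely often in the control. Take a limit trajectory along the starting positions of these occurrences. Let $c$ and $c'$ be the limits of the two steps which the word takes with row $i$. By Lemma 4, it suffices to show that $c=c'=0$ for every $i$.

If $c\ne0$, then by (17) the limiting ratio at the second step is $E(-c)$. The second proposed step points back toward the previous value of the multiplier, which lies in $Y_i$. Hence

$$|c'|\ge\min\{|c|,\ \varepsilon|g(E(-c))|\}>0.$$

Lemma 5 now gives $c,c'\in C$ and $c'=-c$, which is excluded.

If $c=0$ and $c'\ne0$, both steps have limiting ratio $E(c')$. The first proposed step then points toward the value of the multiplier after the second step. Hence $|c|\ge\min\{|c'|,\varepsilon|g(E(c'))|\}>0$, a contradiction. ∎

In particular, under independent sampling the rule (18) converges on all systems exactly when $\alpha\ne\beta$. The proof also applies to the deterministic control which uses every row twice in succession.

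One might hope that sampling removes the failure of overrelaxed MART as well. The next theorem shows that it does not.

THEOREM 4. *Let $\omega>1$ and $p,\eta\in(0,1)$. There is a system of four equalities in three unknowns, with a unique solution, which is positive, having the following property. Run the scheme with $g(u)=\omega\log u$, $\lambda_k=1$ and $y^0=0$. Use any random control such that, for every $h\ge0$, the event*

$$\big(i(4h),i(4h+1),i(4h+2),i(4h+3)\big)=(1,2,3,4) \tag{19}$$

*has conditional probability at least $p$ given the earlier indices. Then $x^k_3\to0$, and hence $x^k\not\to x^*$, with probability at least $1-\eta$.*

Uniform independent sampling satisfies the hypothesis with $p=1/256$. A fresh uniformly random permutation in each sweep satisfies it with $p=1/24$.

*Proof.* Multiplying $A$ and $b$ by a factor in $(0,1]$ has the same effect on $\{x^k\}$ as multiplying $\omega$ by that factor. We may therefore assume that $\omega=1+\mu$ with $0<\mu\le1/4$.

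Put $f=p/8$ and $B=1+16/(\mu f)$. Choose $T\ge4$ so large that

$$2B\le e^T,\qquad\mu Tf\ge8,\qquad4Be^{1-3\mu T/4}+e^{-4T}\le e^{-\mu T/2}. \tag{20}$$

Let $\kappa=e^{-T}/2$, and define the following data.

| $i$ | $L_i(x)$ | $\beta_i$ | $v_i$ | $\omega_i$ |
|---|---|---|---|---|
| 1 | $x_1$ | $e^{-T}$ | $\kappa$ | $\omega$ |
| 2 | $x_1$ | $1$ | $1-\kappa$ | $\omega$ |
| 3 | $x_1+x_2$ | $2B$ | $2B-2\kappa$ | $1$ |
| 4 | $x_2$ | $B$ | $B-\kappa$ | $1$ |

For a number $\theta\in(0,e^{-4T}]$, fixed below, the system is

$$\frac{\omega_i}{\omega}\big(L_i(x)+\theta v_ix_3\big)=\frac{\omega_i}\omega\beta_i,\qquad1\le i\le4. \tag{21}$$

Its coefficients lie in $[0,1]$, and its only solution is $(\kappa,\kappa,1/\theta)$.

A step with row $i$ multiplies the unknowns occurring in $L_i$ by $e^q$, and multiplies $x_3$ by $e^{\theta v_iq}$, where

$$q=-\omega_i\log\big(L_i(x)/\beta_i+w\big),\qquad w=\theta x_3v_i/\beta_i\in(0,\theta x_3]. \tag{22}$$

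Let $S_i$ be the sum of the $q$'s of row $i$ during the first $k$ steps. Then

$$1+\log x_2^k=S_3+S_4,\qquad1+\log x_3^k=\theta\sum_iv_iS_i. \tag{23}$$

Let $N_k$ count the events (19) completed during the first $k$ steps. The sequence $\{N_k\}$ can be coupled to dominate the sums of the first $\lfloor k/4\rfloor$ terms of a sequence of independent Bernoulli variables with mean $p$. By the strong law of large numbers, there is $K_0\ge0$, depending only on $p$ and $\eta$, such that

$$N_k\ge fk-K_0\qquad\text{for all }k \tag{24}$$

with probability at least $1-\eta$. Assume that (24) holds.

Suppose that $x_3^h\le1$ for all $h<k$. Lemma A of the Appendix gives

$$x_2^k\le2B,\qquad|S_1|+|S_2|\le3Tk,\qquad S_4\ge\tfrac12\mu TN_k-2k.$$

By (20) and (24), the last bound is at least $\frac14\mu Tfk-\frac12\mu TK_0$. Eliminate $S_3$ by means of (23). Since $v_3-v_4=B-\kappa\ge16/(\mu f)$, we obtain

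$$\sum_iv_iS_i\le3Tk+2B(1+\log2B)-(B-\kappa)S_4\le K_1-Tk,$$

where $K_1=2B(1+\log2B)+\frac12B\mu TK_0$ does not depend on $\theta$.

Take $\theta=\min\{e^{-4T},1/K_1\}$. Then (23) gives $x^k_3\le e^{-\theta Tk}\le1$. By induction this holds for every $k$. ∎

## 6. Conclusions

For regular rules, Theorem 2 determines exactly which functions can replace the logarithm in the convergence theorem of [2]. A step may be as long as the entropic reflection but no longer, and the steps which attain that length must be unable to cancel. Independent sampling reduces the second requirement to the absence of an opposite pair. It does not enlarge the relaxation range of MART, as Theorem 4 shows for equalities.

Two cases remain open. One is that of admissible rules which are not regular and whose contact set has both signs but no zero sum. There the group $\Gamma$ need not be finitely generated. The other is the classification of all nonadmissible rules under random control.

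## Appendix

The following estimates were used in the proof of Theorem 4. They hold for every control.

LEMMA A. *In the iteration for (21), suppose that $x_3^h\le1$ for all $h<k$. Then $x_2^k\le2B$, and the first $k$ steps satisfy:*

(a) *$|q|\le3T$ for rows 1 and 2;*

(b) *$q\ge-2$ for row 4;*

(c) *$q\ge\mu T/2$ for row 4, when it directly follows rows 1, 2, 3 in this order.*

*Proof.* In all these steps $0<w\le\theta\le e^{-4T}$. By (22), row 3 leaves $x_1+x_2\le2B$, and row 4 leaves $x_2\le B$. Hence $x_2\le2B$ throughout. For row 4 this gives $q\ge-\log3$, which proves (b).

We show by induction that $t=\log x_1$ stays in $[-2T,T]$. This implies (a). If $t$ lies in this interval, rows 1 and 2 replace it, respectively, by

$$-(1+\mu)T-\mu t-\delta\in\big[-\tfrac32T-1,\,-\tfrac34T\big], \tag{A1}$$

$$-\mu t-\delta\in\big[-\tfrac14T-1,\,\tfrac12T\big], \tag{A2}$$

where $\delta=\omega\log(1+w\beta_ie^{-t})\in[0,1]$.

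It remains to consider a maximal stretch of steps with rows 3 and 4. It begins with $t\ge-\frac32T-1$, by (A1), (A2) or the initial value $t=-1$. The upper bound on $t$ persists because $2B\le e^T$.

Row 3 preserves $x_2/x_1$ and replaces $z=(x_1+x_2)/(2B)$ by $z/(z+w)$. If $x_1\ge e^{-2T}$, then $z\ge e^{-3T}\ge3\theta$, so the new $z$ is at least $3/4$. This remains so if row 3 is repeated. Thus any number of consecutive steps with row 3, starting from $(x_1,x_2)$, produce a value $x_1'$ with

$$\frac1{x_1'}\le\frac2{3B}\Big(1+\frac{x_2}{x_1}\Big). \tag{A3}$$

For the first such run in the stretch, $x_2\le2B$, and (A3) is at most $1+4/(3x_1)$. Each later run follows row 4. Then $x_2\le B$, and (A3) is at most $1+2/(3x_1)\le\max\{3,1/x_1\}$. Throughout the stretch, therefore,

$$1/x_1\le1+\tfrac43e^{3T/2+1}\le e^{2T},$$

since $T\ge4$. This completes the induction.

For (c), row 1 leaves $t\le-\frac34T$ by (A1). Row 2 then leaves $t\ge\frac34\mu T-1$. Row 3 multiplies $x_2\le2B$ by at most $2Be^{-t}$. At the following step with row 4, (20) gives

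$$x_2/B+w\le4Be^{1-3\mu T/4}+e^{-4T}\le e^{-\mu T/2},$$

and (c) follows from (22). ∎
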